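# How Many Bits Should a Bit-Flip Diffusion Flip? Sharp Bounds for Flip-Schedule Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The flip-schedule sampler of Pham et al. (2025) generates binary data by flipping a prescribed number of bits after each network call. It uses the score to choose the bits, but not to decide how many. It was proposed without a guarantee and tuned to make $d$ flips in total. We determine which schedules work for every distribution $\mu$ on $\{0,1\}^d$. Among schedules with $o(d)$ flips per call there is asymptotically only one: the number of flips still to be made must equal the expected number of forward flips. In particular, any budget of $O(d)$ flips has worst-case KL error at least of order $d$. For the matched schedule with one flip per call, the output law satisfies $\nu\ge c\mu/\sqrt d$ at every point. The resulting KL bound $\frac12\log d+O(1)$ is attained up to $\log\log d+O(1)$. We also show that outputs typically lie within Hamming distance $O(\sqrt d\log d)$ of the data, and we give bounds for several flips per call and for learned scores.

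## Introduction

Discrete diffusion models corrupt data with a continuous-time Markov chain and generate by reversing it (Campbell et al., 2022; Lou et al., 2024). The reversed chain has a *jump rate*, which says when to move, and a *jump kernel*, which says where. Both depend on the current state through the score, and convergence proofs track both.

Pham et al. (2025) analyse such a model on the hypercube. For their image experiments they also introduce a sampler that their theory does not cover. It keeps the jump kernel and takes the number of flips from a fixed *flip schedule*. They try constant and linear schedules and report the best results with $d$ flips in total.

Does this sampler produce anything close to the data distribution, and which schedule should it use? The answer is not evident. The score was learned under a Poisson number of flips and is now used with a deterministic number. Moreover, the true backward process speeds up when its state is too noisy, whereas this sampler cannot.

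**Contributions.** The upper bounds below make no assumption on the data.

- **A sharp pointwise bound.** With one flip per call and the matched schedule, every point receives at least a fraction $c/\sqrt d$ of its true probability. The exponent is optimal, even on average.
- **Control of the remaining mass.** A KL bound in the opposite direction shows that the output is close to the data in Hamming distance.
- **Parallel flips and learned scores.** Making $M$ flips per call costs $O(M\log^2d)$ nats. With one flip per call, score error enters as it does for the continuous-time process.
- **Uniqueness of the schedule.** Worst-case error $o(d)$ forces the schedule to be asymptotically matched, and so requires a superlinear number of flips.

**Notation.** Throughout, $d\ge4$, $\gamma$ is uniform on $\{0,1\}^d$, $|x|$ is the Hamming weight, and $x\oplus e_\ell$ is $x$ with bit $\ell$ flipped. Inequalities between measures are pointwise. We write $H$ for entropy, $I$ for mutual information, $\mathrm{Poi}(j;s)=e^{-s}s^j/j!$ (zero for $j<0$), and $D(a|b)=a\log(a/b)-a+b$. The constants in $C$ and $\lesssim$ are absolute.

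## 1. Forward process and flip-schedule sampler

### 1.1 Forward process and jump kernel

**Forward process.** Starting from $\mu$, each bit flips at rate $\lambda$. We measure time by the *level* $s=\lambda dt$, the expected number of flips. With $Pf(x)=\frac1d\sum_\ell f(x\oplus e_\ell)$, the law at level $s$ is
$$\mu_s=e^{s(P-\mathrm{Id})}\mu=\sum_{j\ge0}\mathrm{Poi}(j;s)\,P^j\mu .$$
Equivalently, each bit is changed independently with probability $p_s$, where
$$\alpha_s=e^{-2s/d},\qquad p_s=\frac{1-\alpha_s}2,\qquad \theta_s=\frac{p_s}{1-p_s}=\tanh\frac sd .$$
These two descriptions give
$$\mu_s\ge e^{-s}\mu,\qquad(1-\alpha_s)^d\gamma\le\mu_s\le(1+\alpha_s)^d\gamma. \tag{1}$$
In particular, $\gamma\le4\mu_s$ when $s\ge\frac12d\log d$.

**Jump kernel.** Let $u_s^\ell(x)=\mu_s(x\oplus e_\ell)/\mu_s(x)$, which lies in $[\theta_s,1/\theta_s]$. The score of Pham et al. is $1-u$. The backward process flips bit $\ell$ at rate $u_s^\ell/d$ per unit level, so its jump kernel is
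$$\kappa_s(x,\ell)=\frac{u^\ell_s(x)}{\sum_iu_s^i(x)}=\frac{\mu_s(x\oplus e_\ell)}{d\,P\mu_s(x)}. \tag{2}$$

### 1.2 Generative process

**The sampler.** A *schedule* consists of flip counts $M_1,\dots,M_K\in\{1,\dots,d\}$ and levels $0<\sigma_1\le\dots\le\sigma_K$. The sampler starts from $\gamma$. For $k=K,\dots,1$, it evaluates $\kappa_{\sigma_k}(x,\cdot)$ at the current state, draws $M_k$ indices from it successively without replacement, and flips them. We write $\nu$ for the output law, $N=\sum_kM_k$ and $M=\max_kM_k$.

This is the sampler described in the main text of Pham et al. Their pseudo-code also contains a hazard test that can skip a step. We omit it, so that exactly $N$ flips are made.

**Matched schedules.** A schedule with $M\le d/4$ is *matched* if
$$\sigma_k=\sum_{j\le k}(1+m_j),\qquad\text{where } p_{m_j}=\frac{M_j-1}{d}.$$
Then $M_j-1\le m_j\le2(M_j-1)$ and $\sigma_k=(1+O(M/d))\sum_{j\le k}M_j$. In the original time units, a step of length $\tau$ makes about $\lambda d\tau$ flips.

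The *unit schedule* is the matched schedule $M_k=1$, $\sigma_k=k$. For it, $Z_n$ denotes the state just after the call at level $n$. Thus $Z_{N+1}\sim\gamma$ and $Z_1\sim\nu$.

## 2. Convergence of the flip-schedule sampler

Scores are exact except in Theorem 2.5. That theorem uses the entropic condition of Pham et al. (2025, Assumption 2.1), which reads as follows on the unit grid.

**Assumption 2.1.** The learned ratios $\hat u>0$ satisfy $\mathbb E_{\mu_n}\sum_\ell D(u_n^\ell|\hat u_n^\ell)\le\epsilon$ for $n=1,\dots,N$.

**Theorem 2.2.** *Consider the unit schedule with $\frac12d\log d\le N\le d^2$.*

*(i) For every $\mu$ and every $x$,*
$$\nu(x)\ge\frac{e^{-8}}{\sqrt d}\,\mu(x).$$
*In particular, $\mathrm{KL}(\mu|\nu)\le\frac12\log d+8$.*

*(ii) There is a product measure $\mu$ with full support for which*
$$\mathrm{KL}(\mu|\nu)\ge\tfrac12\log d-\log\log d-C.$$

The loss in log-likelihood is therefore at most $\frac12\log d+8$ for the whole string, on every data point. The proof rests on a Harnack-type inequality: one deterministic flip is dominated by one unit of Poisson time, up to a factor of about $\exp(e^{-2s/d}/2s)$. See Appendices B.1 and B.2.

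Part (i) locates only a fraction $d^{-1/2}$ of the mass of $\nu$. The next result controls the rest.

**Theorem 2.3.** *In the setting of Theorem 2.2, for every $\mu$ and every integer $n$ with $C\sqrt{N\log d}\le n\le N$,*
$$\mathrm{KL}(\mathrm{Law}(Z_n)|\mu_n)\lesssim N/n .$$
*If $\mu(A)\ge1-e^{-n}$, then $\mathbb P(\mathrm{dist}(Z_1,A)>4n)\lesssim N/n^2$.*

For $N\asymp d\log d$, the output is within distance $O(\sqrt d\log d)$ of the support of $\mu$ with probability $1-O(1/\log d)$. The proof, in Appendix B.3, follows the posterior law of the surplus of forward flips over the level. Along the sampler, this posterior evolves in mean by a selection rule that favours a small surplus.

We next allow several flips per call, and then a learned score.

**Theorem 2.4.** *For every $\mu$ and every matched schedule with $N\le d^2$,*
$$\mathrm{KL}(\mu|\nu)\le de^{-4N/d}+CM(1+N/d)\log d .$$

With $N\approx\frac12d\log d$ and $K$ equal steps, the error is $O(d\log^3d/K)$. Up to logarithms, this is the rate proved by Pham et al. for a process that does use the jump rate.

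**Theorem 2.5.** *Under Assumption 2.1, let $\hat\nu$ be the output law of the unit schedule run with $\hat u$, where $N\le d^2$. Then*
$$\mathrm{KL}(\mu|\hat\nu)\le de^{-4N/d}+\log d+14+C\epsilon(1+N/d).$$

For a time horizon $T_f$ we have $N/d=\lambda T_f$, so the last term corresponds to the term $\lambda\epsilon T_f$ of Pham et al. No retraining with a fixed number of flips is needed. These two theorems are proved in Appendices B.4 and B.5.

For the converse, let $\sigma(n)$ be the level used for the $n$-th flip counted from the end, and put $\sigma(n)=\infty$ for $n>N$.

**Theorem 2.6.** *Along any sequence $d\to\infty$, consider schedules with $M=o(d)$. If $\sup_\mu\mathrm{KL}(\mu|\nu)=o(d)$, then*
$$\sigma(\lceil ad\rceil)/d\to a\qquad\text{for every }a>0 .$$
*In particular, $N/d\to\infty$. The supremum may be restricted to laws $\mu$ whose ratios at neighbouring points lie in $[\frac12,2]$.*

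Thus $O(d)$ flips, made $o(d)$ at a time, give worst-case error $\Omega(d)$ for every time grid and every shape of the schedule. Conversely, Theorem 2.4 gives error $o(d)$ for the unit schedule even when $N/d$ diverges very slowly. The proof is in Appendix B.6.

Finally, the factor $\sqrt d$ disappears if the sampler may decline to flip. The *lazy step* with parameters $(s,q)$ stays at $x$ with weight $d(1-q)$ and flips bit $\ell$ with weight $qu_s^\ell(x)$.

**Corollary 2.7.** *For each $\varepsilon\in(0,1)$, there is a deterministic sequence of $O(d\log^2(d/\varepsilon)/\varepsilon)$ lazy steps, started from $\gamma$, whose output law satisfies $\nu\ge(1-\varepsilon)\mu$ for every $\mu$.*

The proof is in Appendix B.1.

## 3. Existing works on jump schedules in discrete diffusion

**Samplers that use the rate.** Chen and Ying (2024) simulate the backward chain by uniformization, with a random number of calls at random times. On deterministic grids, Pham et al. (2025) and Dmitriev et al. (2026a) obtain KL error $\varepsilon$ in $\tilde O(d/\varepsilon)$ steps. Dmitriev et al. (2026b) adapt to structure in the data, and Liang et al. (2026) improve the dependence on accuracy with Gibbs correctors. These results do not cover a prescribed number of flips.

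Through Pinsker's inequality, the $\tilde O(d/\varepsilon)$ KL bounds give total variation $\varepsilon$ in $\tilde O(d/\varepsilon^2)$ steps. With exact scores, Corollary 2.7 gives a stronger, pointwise conclusion in $\tilde O(d/\varepsilon)$ steps.

**Prescribed jumps.** In masked diffusion the backward jump rate is known in advance, which underlies the first-hitting sampler of Zheng et al. (2024). The closest work for other noise is that of Amin et al. (2025). They build the forward jump schedule into the backward process by training a new denoiser that conditions on per-token jump counts. Li et al. (2026) learn rate and kernel separately, and Jang et al. (2026) reduce the variance of per-token jump counts. We know of no earlier error bound for the ordinary score used with a deterministic number of flips.

**Techniques.** Comparing a fixed count with a Poisson count at a cost $O(\sqrt n)$ is classical (Mitzenmacher and Upfal, 2005, Chapter 5). Used at every step, it would lose such a factor $N$ times, whereas Theorem 2.2 loses $\sqrt d$ once. Lemma A.2 uses a density-ratio bound of the kind studied by Dümbgen and Wellner (2020). The telescoping of a monotone information in Appendix B.4 follows the idea of Pham et al. The split of the loss into rate and kernel parts in Appendix B.5 appears in Li et al.

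## 4. Conclusions

A flip schedule that is to work for all data is determined, to first order, by the time grid. With that schedule and one flip per call, ignoring the jump rate costs $(\frac12+o(1))\log d$ nats in the worst case.

These are worst-case statements, and they do not contradict a good FID with $d$ flips on a particular dataset. We have not determined whether changing the levels by $o(d)$ can improve the constant $\frac12$. Our bound for learned scores covers one flip per call only.

## A. Fixed and Poisson numbers of flips

The three inequalities in this appendix are linear in $\mu$ and invariant under translations. In their proofs we therefore take $\mu$ to be the point mass at $0$, so that $\mu_s(x)=(1-p_s)^d\theta_s^{|x|}$.

**Lemma A.1.** *Let $s>0$, $q\in(0,1]$ and $P_q=(1-q)\mathrm{Id}+qP$. Then*
$$P_q\mu_s\le e^{q^2\psi(s)}\mu_{s+q},\qquad\psi(s)=\frac{e^{-2s/d}}{2s}+\frac1{s^2}+\frac4{d^2}.$$
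*Moreover, $\sum_{n\le d^2}\psi(n)\le\frac12\log d+6$.*

*Proof.* Put $g(s)=\partial_s\log\theta_s=2/(d\sinh(2s/d))$ and
$$\xi=\partial_s\log\mu_s(x)=(|x|-dp_s)\,g(s).$$
Since $\partial_s\mu_s=(P-\mathrm{Id})\mu_s$, we have $P_q\mu_s/\mu_s=1+q\xi$. The function $\log(\mu_{s+q}/\mu_s)$ is also affine in $|x|$, and its mean under $\mu_s$ is $-\mathrm{KL}(\mu_s|\mu_{s+q})$. Hence
$$\log\frac{P_q\mu_s}{\mu_{s+q}}=\log(1+q\xi)-bq\xi+\mathrm{KL}(\mu_s|\mu_{s+q}),\qquad b=\frac1{qg(s)}\int_s^{s+q}g. \tag{3}$$

From $\coth y\le1+1/y$ we get $0\le-(\log g)'(s)\le1/s+2/d$. Therefore $e^{-q(1/s+2/d)}\le b\le1$. Maximizing over $\xi$ gives
$$\log(1+q\xi)-bq\xi\le b-1-\log b\le\tfrac12(\log b)^2\le q^2(s^{-2}+4d^{-2}).$$

Since $\partial_rp_r=\alpha_r/d$,
$$\mathrm{KL}(\mu_s|\mu_{s+q})=\int_s^{s+q}\frac{(p_r-p_s)\alpha_r}{p_r(1-p_r)}\,\mathrm dr\le\frac{2q^2\alpha_s^2}{d(1-\alpha_s^2)}\le\frac{q^2e^{-2s/d}}{2s},$$
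where the last step uses $e^y-1\ge ye^{y/2}$.

Finally, $\sum_ne^{-2n/d}/n=-\log(1-e^{-2/d})\le\log d$, and $\pi^2/6+4<6$. ∎

**Lemma A.2.** *Let $Q_j$ flip a uniformly random set of $j<d/2$ bits, and let $p_m=j/d$. Then $Q_j\mu_s\le(1+\theta_m/\theta_s)\mu_{s+m}$ for all $s>0$.*

*Proof.* The case $j=0$ is trivial. Otherwise, let $B\sim\mathrm{Bin}(d,j/d)$ count the bits that differ between levels $s$ and $s+m$. By Bayes' rule,
$$\frac{Q_j\mu_s(x)}{\mu_{s+m}(x)}=\frac{\mathbb P(B=j\mid x)}{\mathbb P(B=j)},$$
where we condition on the state at level $s+m$.

Given $x$, the variable $B$ is a sum of independent Bernoulli variables with odds $\theta_m/\theta_s$ or $\theta_m\theta_s$. Their parameters lie in $[0,a]$, where $1/(1-a)=1+\theta_m/\theta_s$. The numerator is affine in each parameter, so it is at most $\mathbb P(\mathrm{Bin}(n,a)=j)$ for some $n\ge j$.

Let $\omega(t)=\max_i\mathrm{Poi}(i;t)=\mathrm{Poi}(\lfloor t\rfloor;t)$. Differentiating between integers shows that $\omega(t)$ is nonincreasing and $t\omega(t)$ is nondecreasing. Thus
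$$\mathbb P(\mathrm{Bin}(n,a)=j)=\frac{\mathrm{Poi}(j;na)\,\mathrm{Poi}(n-j;n(1-a))}{\mathrm{Poi}(n;n)}\le\omega(j)\frac{\omega(n(1-a))}{\omega(n)}\le\frac{\omega(j)}{1-a}.$$
The same identity gives $\mathbb P(B=j)=\omega(j)\omega(d-j)/\omega(d)\ge\omega(j)$. ∎

**Lemma A.3.** *For integers $n\ge1$, we have $P^{n-1}\mu\le C_n\mu_n$ with $C_n\lesssim1+\sqrt{d/n}$.*

*Proof.* Let $J$ be the Poisson number of flips up to level $n$. The ratio at $x$ is $\mathbb P(J=n-1\mid x)/\mathrm{Poi}(n-1;n)$, and the denominator is $\gtrsim n^{-1/2}$.

Put $r=n/d$. Given $x$, the counts $J_i$ of the individual bits are independent Poisson$(r)$ variables conditioned to have parity $x_i$. The generating function of $(J_i-x_i)/2$ is
$$\frac{\cosh(r\sqrt z)}{\cosh r}\quad\text{or}\quad\frac{\sinh(r\sqrt z)}{\sqrt z\sinh r}.$$
By Euler's product formulas, it equals $\prod_{j\ge1}(r^2z+t_j^2)/(r^2+t_j^2)$, with $t_j=\pi(j-\frac12)$ or $t_j=\pi j$ respectively.

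So $(J-|x|)/2$ is a sum of independent Bernoulli variables. Its variance $V$ is $\gtrsim d\min(r^2,r)$: use $j=1$ if $r\le1$, and $r\le j\le2r$ otherwise. Fourier inversion bounds each of its atoms by $\frac1{2\pi}\int_{-\pi}^\pi e^{-V(1-\cos t)}\mathrm dt\lesssim V^{-1/2}$. Hence $C_n\lesssim\sqrt{n/V}\lesssim\max(1,r^{-1/2})$. ∎

## B. Convergence of the flip-schedule sampler

We use repeatedly that, for any event $E$,
$$\mathrm{KL}(\rho|\rho')\ge\rho(E)\log(1/\rho'(E))-\log2. \tag{4}$$

### B.1 Proof of Theorem 2.2(i) and Corollary 2.7

The lazy step $(s,q)$ has transition kernel $P_q(x,y)\mu_s(y)/P_q\mu_s(x)$. It maps $P_q\mu_s$ to $\mu_s$, and for $q=1$ it is one flip drawn from (2).

Run the steps $(s_k,q_k)$ for $k=K,\dots,1$, where $s_{k+1}=s_k+q_k$. Suppose the law before step $k$ is at least $cP_{q_k}\mu_{s_k}$. The law after it is then at least $c\mu_{s_k}$. For $k\ge2$, Lemma A.1 bounds this below by $ce^{-q_{k-1}^2\psi(s_{k-1})}P_{q_{k-1}}\mu_{s_{k-1}}$. Using (1) at both ends, induction gives
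$$\nu\ge\exp\Big(-d\alpha_{s_K}-s_1-\sum_{k<K}q_k^2\psi(s_k)\Big)\mu. \tag{5}$$
Taking $q_k=1$, $s_k=k$ and $K=N$ proves Theorem 2.2(i).

For the corollary, let $\delta\le\frac12$, $s_1=\delta$ and $q_k=\delta\min(s_k,1)$. Stop at the first $s_K\ge\frac d2\log(d/\delta)$, so that $K\lesssim d\log(d/\delta)/\delta$. There are $O(\delta^{-1}\log\delta^{-1})$ indices with $s_k<1$, and each contributes $O(\delta^2)$ to the sum in (5). The others contribute at most $\delta^2\psi(1)+\delta\int_1^{s_K}\psi\lesssim\delta\log(d/\delta)$. Take $\delta$ to be a small multiple of $\varepsilon/\log(d/\varepsilon)$. ∎

### B.2 Proof of Theorem 2.2(ii)

We may assume $d$ is large. Let $L=\lceil6\log d\rceil$ and $\mu=\mathrm{Ber}(p_L)^{\otimes d}$, so that $\mu_n=\mathrm{Ber}(p_{n+L})^{\otimes d}$. Let $W_n=|Z_{n+1}|$ be the weight when $n$ flips remain. Step $n$ takes $W_n=w$ to $w+1$ with probability
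$$a_n(w)=\frac{(d-w)\theta^2}{w+(d-w)\theta^2},\qquad\theta=\theta_{n+L},$$
and to $w-1$ otherwise. We show that the weight spreads over a range of order $\sqrt d$ and does not concentrate near $L$ afterwards.

**Step 1: for a large constant integer $A$, $\max_w\mathbb P(W_{Ad}=w)\lesssim d^{-1/2}$.**

The densities $f_n=\mathrm{Law}(Z_n)/\mu_n$ satisfy $f_n=P(f_{n+1}\mu_{n+1}/P\mu_n)$ and $f_{N+1}\le4$. Fix $n=Ad+1$, and let $(V_m)_{m\ge n}$ be the walk with kernel $P$ and $V_n=y$. Then
$$f_n(y)\le4\,\mathbb E\prod_{m=n}^N\frac{\mu_{m+1}}{P\mu_m}(V_{m+1}).$$

Put $T_m=|V_{m+1}|-dp_{m+L}$. Apply (3) with $s=m+L$ and $q=1$. We have $|\xi|\le5\alpha_m|T_m|/d\le\frac12$ and $1-b\le3/d$. The logarithm of the $m$-th factor is therefore at most
$$\xi^2+(1-b)|\xi|\le50\alpha_m^2T_m^2/d^2+9/d^2 .$$
Let $c_A=\frac{50}d\sum_{m=n}^N\alpha_m^2\lesssim e^{-4A}$. Jensen's inequality with weights proportional to $\alpha_m^2$ gives $f_n(y)\lesssim\max_m\mathbb Ee^{c_AT_m^2/d}$.

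The quantity $|V_m|-d/2$ contracts in conditional mean by $\eta=1-2/d$ at each step. Also $|\eta^{j+1}-e^{-2j/d}|\lesssim1/d$ uniformly in $j$. Hence
$$T_m=\eta^{m+1-n}(|y|-dp_{n+L})+G_m+O(1),$$
where $G_m$ is a sum of bounded martingale differences with weights $\eta^j$. By Azuma's inequality, $G_m$ is sub-Gaussian with variance proxy $O(d)$. For $A$ large it follows that $f_n(y)\lesssim e^{(|y|-dp_{n+L})^2/d}$.

For $p\in[\frac14,\frac12]$ we have $\mathbb P(\mathrm{Bin}(d,p)=w)\lesssim d^{-1/2}e^{-(w-dp)^2/d}$. This follows from Stirling's formula when $w\in[d/8,7d/8]$ and from Hoeffding's inequality otherwise. Multiplying the two bounds proves the claim.

**Step 2: the spread persists above a barrier.**

Let $n_0=\lfloor2^{-10}d\rfloor$, and define
$$h_n(w)=\mathbb P\big(W_n=w\text{ and }W_j\ge(j+L)/8\text{ for all }n\le j\le n_0\big).$$
For $0<w<d$,
$$h_{n-1}(w)\le\big(1+a_n(w-1)-a_n(w+1)\big)\max h_n ,$$
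and $h_{n-1}(w)\le\max h_n$ at the two endpoints. Moreover,
$$|a_n'(v)|=\frac{d\theta^2}{(v+(d-v)\theta^2)^2}\le\min\Big(\frac1{d\theta^2},\frac{d\theta^2}{v^2}\Big).$$
If $n>n_0$, the first bound is $O(1/d)$. If $n\le n_0$ and $h_{n-1}(w)>0$, then $w-1\ge(n+L)/16$. Since $\theta\le(n+L)/d$, the second bound is then $O(1/d)$ on $[w-1,w+1]$.

So $\max h_n$ grows by a factor $1+O(1/d)$ per step. By Step 1, $\max h_0\lesssim d^{-1/2}$.

**Step 3: paths that cross the barrier end below $L/2$.**

Suppose $W_0\ge L/2$ and the barrier is crossed. Let $m\le n_0$ be the smallest index with $W_m<(m+L)/8$, and let $U$ count the upward moves among steps $m,\dots,1$. From $W_0=W_m-m+2U$ we get $2U>(3L+7m)/8$. Hence $m>L/3$ and $U-1\ge m/3$.

Thus at least $m/3$ steps $j<m$ start above the barrier and move up. Each such event has conditional probability at most $8(j+L)/d\le2^{-6}$. For a given $m$, the probability is at most $2^m2^{-2m}$. Summing over $m>L/3$ gives at most $2^{1-L/3}\le2/d$.

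**Conclusion.** Let $E=\{L/2\le|x|\le2L\}$. Steps 2 and 3 give $\nu(E)\lesssim L/\sqrt d$. Chebyshev's inequality gives $\mu(E)\ge1-O(1/L)$. Now apply (4). ∎

### B.3 Proof of Theorem 2.3

**The posterior of the surplus.** For $j\ge-n$, let
$$\pi_n(j|x)=\mathrm{Poi}(n+j;n)\,P^{n+j}\mu(x)/\mu_n(x),$$
and let $\pi_n(j|x)=0$ for $j<-n$. This is the posterior probability that the forward process has made $n+j$ flips by level $n$. For $j\ge-n-1$, put
$$F_n(j)=\frac{\mathrm{Poi}(n+j;n)}{\mathrm{Poi}(n+1+j;n+1)}=e\,\frac{n+1+j}{n+1}\Big(\frac n{n+1}\Big)^{n+j}.$$
Substituting these definitions in (2) gives
$$R_n(x):=\frac{P\mu_n(x)}{\mu_{n+1}(x)}=\sum_jF_n(j)\pi_{n+1}(j|x)$$
and
$$\mathbb E\big[\pi_n(j|Z_n)\,\big|\,Z_{n+1}=x\big]=\frac{F_n(j)\,\pi_{n+1}(j|x)}{R_n(x)}. \tag{6}$$

**Nested level sets.** Fix an integer $a\ge1$. For $n\ge a$ and $j\ge-a$,
$$\log\frac{F_n(j)}{F_n(-a)}=-\int_n^{n+1}\frac{G_j(r)}{r^2}\,\mathrm dr,\qquad G_j(r)=\sum_{i=1-a}^j\frac{ri}{r+i}. \tag{7}$$
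Define $S_n=\{j\ge-a:F_n(j)\ge F_n(-a)\}$. These sets have three properties.

- Each $G_j$ is nondecreasing in $r$. If $j\in S_{n+1}$, then $G_j(n+1)\le0$, and so $j\in S_n$.
- Since $ri/(r+i)\le i$, the set $S_n$ contains $\{-a,\dots,a-1\}$.
- Since $F_n$ is increasing up to $j=-1$, its values on $S_n$ are at least its values off $S_n$.

By the third property, the reweighting in (6) cannot decrease the mass of $S_n$. With the first, this gives
$$\mathbb E\,\pi_n(S_n|Z_n)\ge\mathbb E\,\pi_{n+1}(S_n|Z_{n+1})\ge\mathbb E\,\pi_{n+1}(S_{n+1}|Z_{n+1}).$$
Iterate up to $N+1$, and use the second property and $\gamma\le4\mu_{N+1}$. If $J$ is drawn from $\pi_{n+1}(\cdot|Z_{n+1})$, then for $a\le n\le N$,
$$\mathbb P(J\notin S_n)\le4\,\mathbb P\big(|\mathrm{Poisson}(N+1)-N-1|\ge a\big)\le8e^{-a^2/4N}.$$

Now $F_n(-1)\ge1$. For $a\le n/2$, (7) with $j=-1$ gives $F_n(-a)\ge e^{-a^2/n^2}$. Therefore
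$$\mathbb P\big(1-F_n(J)>a^2/n^2\big)\le8e^{-a^2/4N}\qquad\text{for integers }1\le a\le n/2. \tag{8}$$

**Entropy recursion.** Let $R=R_n(Z_{n+1})=\mathbb E[F_n(J)|Z_{n+1}]$. Summing the tails in (8) and using $F_n\ge0$ gives $\mathbb E(1-R)_+\lesssim N/n^2$.

If $R<\frac12$, then $\mathbb P(F_n(J)<\frac34\mid Z_{n+1})>\frac13$. So $\mathbb P(R<\frac12)\le24e^{-\lfloor n/2\rfloor^2/4N}$. Also $P\mu_n\ge\theta_n\mu_n$ and $\mu_{n+1}\le(1+1/n)^d\mu_n$, so $-\log R\le2d$ always. For $n\ge C\sqrt{N\log d}$ we obtain
$$\mathbb E[-\log R]\le2\,\mathbb E(1-R)_++2d\,\mathbb P(R<\tfrac12)\lesssim N/n^2 .$$

The step at level $n$ maps $P\mu_n$ to $\mu_n$. By data processing,
$$\mathrm{KL}(\mathrm{Law}(Z_n)|\mu_n)\le\mathrm{KL}(\mathrm{Law}(Z_{n+1})|\mu_{n+1})+\mathbb E[-\log R].$$
The initial divergence is at most $\log4$, and summing proves the first claim.

For the second claim, let $E=\{\mathrm{dist}(\cdot,A)>3n\}$. A Poisson tail bound gives $\mu_n(E)\le2e^{-n}$. By (4), $\mathbb P(Z_n\in E)\lesssim N/n^2$. Only $n-1$ flips separate $Z_n$ from $Z_1$. ∎

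### B.4 Proof of Theorem 2.4

**A forward process with fixed counts.** Let $X_0\sim\mu$. Obtain $X_k$ from $X_{k-1}$ by flipping an independent, uniformly random list of $M_k$ distinct indices. Let $\rho_k$ be the law of $X_k$ and $\ell_k$ the last index in the list. Put
$$X_k^\circ=X_k\oplus e_{\ell_k},\qquad\kappa'_k(x,\ell)=\mathbb P(\ell_k=\ell\mid X_k=x).$$
The law of $X_k^\circ$ is $\rho_k^\circ=Q_{M_k-1}\rho_{k-1}$. With $\delta_k=-\log(1-(M_k-1)/d)\le2M_k/d$, we have
$$\mathrm{Law}(X_k^\circ,\ell_k)\le e^{\delta_k}\,\rho_k^\circ\otimes\mathrm{Unif},\qquad\text{and hence}\qquad I(\ell_k;X_k^\circ)\le\delta_k. \tag{9}$$

A sampler with kernels $\hat\kappa_k$ draws a given list of distinct indices with probability at least the product of their $\hat\kappa_k$-probabilities. The forward process draws it with probability at most $(e^{\delta_k}/d)^{M_k}$. Compare the two laws of states and lists. Data processing and exchangeability within each list give
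$$\mathrm{KL}(\mu|\hat\nu)\le\mathrm{KL}(\rho_K|\gamma)+\sum_k\Gamma_k+\sum_kM_k\,\mathbb E\,\mathrm{KL}(\kappa_k'|\hat\kappa_k)(X_k), \tag{10}$$
where
$$\Gamma_k=H(X_k)-H(X_{k-1})-M_kI(\ell_k;X_k)+M_k\delta_k .$$
Note that $\Gamma_k=0$ when $M_k=1$.

**The terms $\Gamma_k$.** Let $\iota(\rho)=I(\ell;X\oplus e_\ell)$, where $X\sim\rho$ and $\ell$ is uniform and independent of $X$. Then $0\le\iota\le\log d$, and $\iota(\rho_k)\le\iota(\rho_{k-1})$ by data processing.

Consider one flip $\ell$ in the $k$-th list. Let $S$ be the earlier indices in that list and $X$ the state just before the flip. Given $\ell$, the variables $S$ and $X_{k-1}\oplus e_\ell$ are independent. Therefore
$$H(X\oplus e_\ell)-H(X)\le I(\ell;X\oplus e_\ell)\le I(\ell;S)+I(\ell;X_{k-1}\oplus e_\ell)\le\delta_k+\iota(\rho_{k-1}).$$

Next, for a fresh uniform index $\ell'$,
$$\iota(\rho_k)\le I(\ell';X_k^\circ\oplus e_{\ell'},\ell_k)\le\iota(\rho_k^\circ)+I(\ell_k;X_k^\circ)\le\iota(\rho_k^\circ)+\delta_k .$$
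By (9), $\rho_k^\circ\otimes\mathrm{Unif}$ is a mixture of $\mathrm{Law}(X_k^\circ,\ell_k)$, with weight $e^{-\delta_k}$, and another law with uniform second marginal. Mutual information is convex in the channel, so
$$\iota(\rho_k^\circ)\le I(\ell_k;X_k)+\delta_k\log d .$$

These three bounds give
$$\Gamma_k\le M_k\big(\iota(\rho_{k-1})-\iota(\rho_k)\big)+M_k\delta_k(3+\log d).$$
The differences are nonnegative and telescope. Hence $\sum_k\Gamma_k\lesssim M(1+N/d)\log d$.

**The kernel terms.** Put
$$\Delta_k=\mathbb E\,\mathrm{KL}(\kappa_k'|\kappa_{\sigma_k})(X_k),\qquad\mathcal E_k=\mathrm{KL}(\rho_k|P\mu_{\sigma_k}).$$
By (2), $\mu_{\sigma_k}(x\oplus e_\ell)/d=P\mu_{\sigma_k}(x)\kappa_{\sigma_k}(x,\ell)$. Expand the divergence of $\mathrm{Law}(X_k,\ell_k)$ from this law by the chain rule in two ways:
$$\mathcal E_k+\Delta_k=I(\ell_k;X_k^\circ)+\mathrm{KL}(\rho_k^\circ|\mu_{\sigma_k}).$$
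Let $s=\sigma_{k-1}+1$, with $\sigma_0=0$, so that $\sigma_k=s+m_k$. By (9), Lemma A.2 and data processing,
$$\mathcal E_k+\Delta_k\le\delta_k+\log(1+\theta_{m_k}/\theta_s)+\mathrm{KL}(\rho_{k-1}|\mu_s).$$

The last term is at most $1$ for $k=1$, by (1). For $k\ge2$ it is at most $\mathcal E_{k-1}+\psi(k-1)$, by Lemma A.1 and $\sigma_{k-1}\ge k-1$. Since $\theta_m\le m/d$ and $1/\theta_s\le1+d/s$, the middle term is at most $\log(\sigma_k/s)+m_k/d$. These middle terms sum to at most $\log(2N)+2N/d$. Thus
$$\mathcal E_K+\sum_k\Delta_k\lesssim\log d+N/d. \tag{11}$$
For the unit schedule $\delta_k=m_k=0$, and the left side of (11) is at most $\frac12\log d+7$.

**The initial term.** The Donsker–Varadhan inequality and convexity give
$$\mathrm{KL}(\rho_K|\gamma)\le2\mathcal E_K+\log\sum_x\frac{P\mu_{\sigma_K}(x)^2}{\gamma(x)}\le2\mathcal E_K+d\log(1+\alpha_{\sigma_K}^2)\le2\mathcal E_K+de^{-4N/d}. \tag{12}$$
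Insert these bounds in (10) with $\hat\kappa_k=\kappa_{\sigma_k}$. ∎

### B.5 Proof of Theorem 2.5

We first show that, for $a\ge0$ and $b,c>0$,
$$D(a|c)\le2D(a|b)+(2+a/b)D(b|c). \tag{13}$$
By homogeneity, take $b=1$ and $c=e^y$. Then $D(a|c)=D(a|1)+D(1|c)+(1-a)y$. There are three cases for the last term.

- If $a\le1$ and $y<0$, it is nonpositive.
- If $a\le1$ and $y\ge0$, it is at most $\frac12(1-a)^2+\frac12y^2\le D(a|1)+D(1|c)$.
- If $a>1$, apply Young's inequality $(v-1)y\le D(v|1)+D(1|c)$ with $v=1/a$. This bounds the term by $a-1-\log a+aD(1|c)\le D(a|1)+aD(1|c)$.

This proves (13).

Let $U=\sum_\ell u_n^\ell=dP\mu_n/\mu_n$ and $\hat U=\sum_\ell\hat u_n^\ell$. Then
$$\sum_\ell D(u_n^\ell|\hat u_n^\ell)=U\,\mathrm{KL}(\kappa_n|\hat\kappa_n)+D(U|\hat U).$$
So Assumption 2.1 implies $\mathbb E_{P\mu_n}\mathrm{KL}(\kappa_n|\hat\kappa_n)\le\epsilon/d$.

For the unit schedule, $\rho_n=P^n\mu$. Lemma A.3 gives
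$$\rho_n(x)\kappa'_n(x,\ell)\le C_nP\mu_n(x)\kappa_n(x,\ell),\qquad\rho_n\le C_nP\mu_n .$$
Apply (13) to $(\kappa_n',\kappa_n,\hat\kappa_n)$, sum over $\ell$, and average over $\rho_n$:
$$\mathbb E\,\mathrm{KL}(\kappa'_n|\hat\kappa_n)(X_n)\le2\Delta_n+3C_n\epsilon/d .$$
Since $\sum_{n\le N}C_n\lesssim N+d$, the result follows from (10), (12) and the unit case of (11). ∎

### B.6 Proof of Theorem 2.6

Uniform flips at level $\infty$ preserve $\gamma$. By prepending such flips we may assume $N\ge d^2$, without changing $\sigma(\cdot)$ or $\nu$.

Put $\alpha(n)=e^{-2\sigma(n)/d}$. The functions $a\mapsto\alpha(\lceil ad\rceil)$ are nonincreasing. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise to some $\bar\alpha$. It suffices to prove that $\bar\alpha(a)=e^{-2a}$.

**Test distributions.** Fix an integer $r\ge1$ and $\varepsilon\in(0,\frac1{10}]$. Take $B=\lfloor d/r\rfloor$ disjoint blocks of $r$ bits, and let $\chi_b\in\{\pm1\}$ be the parity of block $b$. Define
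$$\mu=\gamma\prod_b(1+\varepsilon\chi_b),\qquad\text{so that}\qquad\mu_s=\gamma\prod_b(1+\varepsilon\alpha_s^r\chi_b).$$
All ratios at neighbouring points lie in $[\frac12,2]$. Let $\Phi=B^{-1}\sum_b\chi_b$. Perform the flips one at a time, and let $\Phi_n$ be the value of $\Phi$ when $n$ flips remain.

**The drift.** At any flip, the weights in use differ in at most $rM$ coordinates from the ratios at the current state. Fewer than $r$ coordinates lie outside the blocks. Put $c_n=\varepsilon\alpha(n)^r$ and $v_n=2c_n/(1+c_n^2)$. A bit in block $b$ has ratio $(1-c_n\chi_b)/(1+c_n\chi_b)$. Therefore, uniformly in $n$ and in the path,
$$\mathbb E[\Phi_{n-1}-\Phi_n\mid\text{past}]=-\frac2B\Big(\frac{\Phi_n-v_n}{1-\Phi_nv_n}+o(1)\Big).$$
The fraction has absolute value at most $1$, so it differs from $\Phi_n-v_n$ by at most $2\varepsilon|\Phi_n|$. Also $|v_n-2c_n|\le2\varepsilon^3$. With $\eta=1-2/B$ and $d$ large,
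$$\Phi_{n-1}=\eta\Phi_n+(1-\eta)(2c_n+\beta_n)+\zeta_n,\qquad|\beta_n|\le2\varepsilon|\Phi_n|+\varepsilon^2, \tag{14}$$
where the $\zeta_n$ are martingale differences with $|\zeta_n|\le4/B$.

**Concentration.** Let $G_n=\sum_{j=n+1}^{d^2}\eta^{j-n-1}\zeta_j$. By Azuma's inequality, $|G_n|\le\varepsilon^2$ for all $n\le d^2$, outside an event of probability $2d^2e^{-\varepsilon^4B/16}$. On the good event, $\Psi_n=\Phi_n-G_n$ satisfies
$$|\Psi_{n-1}|\le\big(1-(1-\eta)(1-2\varepsilon)\big)|\Psi_n|+3\varepsilon(1-\eta).$$
Hence $|\Phi_n|\le4\varepsilon$ and $|\beta_n|\le9\varepsilon^2$ for $n\le d^2/2$. Unrolling (14) and using dominated convergence gives, for large $d$,
$$|\Phi_0-\varepsilon\Lambda_r|\le11\varepsilon^2,\qquad\Lambda_r=4r\int_0^\infty\big(e^{-2a}\bar\alpha(a)\big)^r\,\mathrm da .$$

Suppose $\Lambda_r\ne1$, and choose $\varepsilon<|\Lambda_r-1|/12$. The event $\{|\Phi-\varepsilon|\le\varepsilon^2\}$ has probability tending to $1$ under $\mu$ and exponentially small probability under $\nu$. By (4), $\mathrm{KL}(\mu|\nu)=\Omega(d)$, a contradiction. So $\Lambda_r=1$ for every $r$.

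**Identifying the schedule.** Let $g(a)=e^{-2a}\bar\alpha(a)$ and $g_0(a)=e^{-4a}$. We have shown that $\int g^r=\int g_0^r$ for all $r\ge1$. Since
$$\int_0^\infty g^r=r\int_0^1y^{r-1}\,\mathrm{Leb}\{g>y\}\,\mathrm dy,$$
the integrable functions $\mathrm{Leb}\{g>y\}$ and $\mathrm{Leb}\{g_0>y\}$ on $[0,1]$ have the same moments. They therefore agree almost everywhere. As $g$ is nonincreasing and $g_0$ is continuous and strictly decreasing, $g=g_0$ on $(0,\infty)$. Thus $\bar\alpha(a)=e^{-2a}$. ∎
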